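# A short convergence proof for iterative minimization on a mixture family

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayashi introduced an iterative algorithm on a mixture family that contains both the Arimoto-Blahut algorithm and the em algorithm. His main convergence theorem gives an $O(1/t)$ error bound under local conditions. We prove this theorem, with unchanged assumptions and constant, by one induction whose step is a single chain of inequalities. The only fact needed about the update is that a certain function has the same expectation under every member of the family. The same fact gives short proofs of his theorems on exponential convergence and approximated iterations, and removes one error term from the latter. The printed statements of these two companion theorems need corrections, which we justify by examples.

## 1 Introduction

Many quantities in information theory and machine learning are minima over distributions that obey linear constraints. The Arimoto-Blahut algorithm [1,2] is a classical way to compute such quantities, and the paper [3] gave it a general form with an acceleration parameter. Hayashi [4] extended that form to an arbitrary mixture family and to a neighborhood of a reference point, so that it also covers the em algorithm. His main result is the error bound [4, Theorem 2]. It is accompanied by an exponential bound [4, Theorem 3] and a bound for approximated iterations [4, Theorem 4].

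Two routes to such bounds are known. The papers [3,4] treat the algorithm as alternating optimization of a two-variable function. The paper [5] identifies the algorithm of [3] with mirror descent, whose analysis [6,7,8] rests on the three-point identity [9]. The recent papers [10,11] require the hypotheses only along the trajectory, or replace the gradient by a vector field. To reach the local theorem by either route, one derives a one-step inequality, shows that the values decrease, shows that the iterates remain in the neighborhood, sums over the steps, and passes from the sum to the last iterate.

In this paper, we replace these stages by one. For consecutive iterates, the function $h=\Psi[P^{(t)}]+\gamma\log(P^{(t+1)}/P^{(t)})$ is a linear combination of the constraint functions and a constant. Hence its expectations under the new iterate, the old iterate, and the reference point $P^0$ satisfy

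$$
t\,P^{(t+1)}[h]=(t-1)\,P^{(t)}[h]+P^0[h].
$$

Inserting the two hypotheses into this equation gives the whole induction step, for both the error bound and the confinement to the neighborhood. The proof uses only the Lagrange multiplier rule and the non-negativity of the divergence. Moreover, $h$ keeps its form when the projection is inexact, so approximated iterations cost little extra work. The origins of the ingredients are given in Remarks 1 and 4.

Section 2 states the theorems and proves the only lemma. Section 3 gives the examples concerning the companion theorems, and Section 4 concludes. The appendices contain the proofs of the theorems, which use no result of [4].

## 2 General setting

### 2.1 Algorithm with exact iteration

We follow the notation of [4]. Let $\mathcal P(\mathcal X)$ be the set of strictly positive distributions on a finite set $\mathcal X$. We write $P[f]:=\sum_xP(x)f(x)$ and $D(P\|Q):=P[\log(P/Q)]$, with natural logarithms. Functions $f_1,\dots,f_k$ and constants $a_1,\dots,a_k$ determine the mixture family

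$$
\mathcal M_a:=\{P\in\mathcal P(\mathcal X)\mid P[f_j]=a_j,\ j=1,\dots,k\},
$$

which is assumed to be non-empty. Let $\Psi$ assign a real function $\Psi[Q]$ on $\mathcal X$ to each $Q\in\mathcal M_a$. No regularity of $\Psi$ is needed. The objective function $\mathcal G$ and the quantity $D_\Psi$ are

$$
\mathcal G(P):=P[\Psi[P]],\qquad D_\Psi(P\|Q):=\mathcal G(P)-P[\Psi[Q]].
$$

Fix $\gamma>0$. With a normalizing constant $\kappa[Q]$, put

$$
\mathcal F_3[Q]:=\frac{Q\,e^{-\Psi[Q]/\gamma}}{\kappa[Q]},\qquad
\mathcal F_2[Q]:=\operatorname*{argmin}_{P\in\mathcal M_a}D(P\|\mathcal F_3[Q]). \tag{1}
$$

The $e$-projection $\mathcal F_2[Q]$ is well defined. Indeed, the divergence is continuous and strictly convex on the closure of $\mathcal M_a$, so it has a unique minimizer there. This minimizer has no zero entry, since otherwise the derivative toward a point of $\mathcal M_a$ would be $-\infty$. The paper [4] defines $\mathcal F_2[Q]$ by minimizing $\gamma D(P\|Q)+P[\Psi[Q]]$, which differs from $\gamma D(P\|\mathcal F_3[Q])$ by a constant.

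**Algorithm 1.** Starting from $P^{(1)}\in\mathcal M_a$, set $P^{(t+1)}:=\mathcal F_2[P^{(t)}]$.

For $\theta\in\mathbb R^k$, we define the distribution

$$
Q_\theta:=\mathcal F_3[Q]\exp\Big(\sum_{j=1}^k\theta^jf_j-\phi[Q](\theta)\Big), \tag{2}
$$

where $\phi[Q](\theta)$ is fixed by normalization.

**Lemma 1.** *The distribution $\mathcal F_2[Q]$ has the form (2). For every $\theta$, the function*

$$
h:=\Psi[Q]+\gamma\log(Q_\theta/Q)
$$

*has the same expectation under all $P\in\mathcal M_a$.*

*Proof.* By the Lagrange multiplier rule, the gradient $1+\log(\mathcal F_2[Q]/\mathcal F_3[Q])$ at the minimizer in (1) is a linear combination of $1,f_1,\dots,f_k$. This is the first claim. By (1) and (2), $h$ equals $\gamma\sum_j\theta^jf_j$ plus a constant, which gives the second. ∎

Written out from the definitions, this expectation is

$$
P[h]=\mathcal G(P)-D_\Psi(P\|Q)+\gamma D(P\|Q)-\gamma D(P\|Q_\theta). \tag{3}
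$$

Now fix $P^0\in\mathcal M_a$ and $\delta\in[0,\infty]$, and let $U:=\{Q\in\mathcal M_a\mid D(P^0\|Q)\le\delta\}$. Each of the following conditions from [4] is understood to hold for all $Q\in U$.

- **(A0)** $\mathcal G(\mathcal F_2[Q])\ge\mathcal G(P^0)$.
- **(A1)** $D_\Psi(\mathcal F_2[Q]\|Q)\le\gamma D(\mathcal F_2[Q]\|Q)$.
- **(A2)** $D_\Psi(P^0\|Q)\ge0$.
- **(A3)** $D_\Psi(P^0\|Q)\ge\beta D(P^0\|Q)$, where $\beta>0$ is a constant.

The main theorem is the following.

**Theorem 1** ([4, Theorem 2]). *Suppose that (A1) and (A2) hold and that $P^{(1)}\in U$. For every $t_0\ge1$, Algorithm 1 satisfies at least one of the following.*

*(i) $\mathcal G(P^{(t)})<\mathcal G(P^0)$ for some $t\le t_0+1$.*

*(ii) The iterates $P^{(1)},\dots,P^{(t_0+1)}$ belong to $U$, and*

$$
\mathcal G(P^{(t_0+1)})-\mathcal G(P^0)\le\frac{\gamma D(P^0\|P^{(1)})}{t_0}. \tag{4}
$$

*If (A0) also holds, then (ii) holds.*

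Appendix A gives the proof. Under (A3), the convergence is exponential, as shown in Appendix B.

**Theorem 2** (cf. [4, Theorem 3]). *If (A2) is strengthened to (A3), Theorem 1 holds with (4) replaced by*

$$
\mathcal G(P^{(t_0+1)})-\mathcal G(P^0)\le\gamma\Big(1-\frac\beta\gamma\Big)^{t_0}D(P^0\|P^{(1)}). \tag{5}
$$

The leading factor $\gamma$ appears in [3, Proposition 3.6] but is missing in [4, Theorem 3]. For $\gamma\le1$, (5) implies the bound printed in [4]. For general $\gamma$, that bound is false (Section 3.1).

**Remark 1.** The exponential form of the projection is classical [12], and Lemma 1 is the linear fact behind the Pythagorean theorem. Measuring progress by $D(P^0\|P^{(t)})$ goes back to Arimoto [1]. Our induction hypothesis has the form "time × error + distance", a standard potential for gradient methods [13]. Thus the gain in Theorem 1 lies in the economy of the argument rather than in a new inequality.

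In comparison with [3,4], we need no two-variable function, no formulas for its partial minimizers, and no divergence identity such as that of [4, Appendix A]. In comparison with the mirror descent proofs [6,7,8], we need no separate monotonicity statement and no summation, and confinement to $U$ comes from the same inequality as the rate. The reduction in [5] does not give Theorem 1, because it assumes $0\le D_\Psi\le\gamma D$ for all pairs. The results [10, Theorem 2] and [11, Theorem 2.2] assume that the needed inequalities hold at the iterates, whereas Theorem 1 must derive this from the position of $P^{(1)}$.

**Remark 2.** Take $Q=P^{(t)}$ and $Q_\theta=P^{(t+1)}$, and suppose only that this pair satisfies the inequality in (A1). Lemma 1 and (3) give

$$
\mathcal G(P^{(t+1)})\le P^{(t+1)}[h]=P^{(t)}[h]=\mathcal G(P^{(t)})-\gamma D(P^{(t)}\|P^{(t+1)}).
$$

If this holds for all $t$ and $\mathcal G$ is bounded below, the values converge. This is what the proof of [4, Theorem 1] establishes. The limit need not be a local minimum (Section 3.1).

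### 2.2 Algorithm with approximated iteration

In this subsection, $\Psi$ is defined on all of $\mathcal P(\mathcal X)$. We put $\Phi[Q](\theta):=\phi[Q](\theta)-\sum_j\theta^ja_j$, and fix $\epsilon_1,\epsilon_2>0$ and $t_1\ge2$.

**Algorithm 2.** Start from $\bar P^{(1)}=P^{(1)}\in\mathcal M_a$. For $t=1,\dots,t_1-1$, set $Q=\bar P^{(t)}$, and choose $\bar P^{(t+1)}=Q_\theta$ and $P^{(t+1)}\in\mathcal M_a$ such that

$$
\Phi[Q](\theta)\le\min_{\theta'}\Phi[Q](\theta')+\epsilon_1, \tag{6}
$$

$$
D(P^{(t+1)}\|\bar P^{(t+1)})\le\epsilon_2. \tag{7}
$$

The output $P_f$ is an iterate $P^{(t)}$ that minimizes $\mathcal G(P^{(t)})-\gamma D(P^{(t)}\|\bar P^{(t)})$ over $2\le t\le t_1$.

The following conditions are understood to hold for all $Q\in\mathcal P(\mathcal X)$ with $D(P^0\|Q)\le\delta$.

- **(A1+)** $D_\Psi(P\|Q)\le\gamma D(P\|Q)$ for every $P\in\mathcal M_a$ with $D(P\|\mathcal F_2[Q])\le\epsilon_2$.
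- **(A2+)** $D_\Psi(P^0\|Q)\ge0$.

**Theorem 3** (cf. [4, Theorem 4]). *Suppose that (A1+) and (A2+) hold and that $P^{(1)}\in U$. Then Algorithm 2 satisfies*

$$
D(\mathcal F_2[\bar P^{(t)}]\,\|\,\bar P^{(t+1)})\le\epsilon_1\qquad(1\le t<t_1), \tag{8}
$$

$$
\mathcal G(P_f)-\mathcal G(P^0)\le\frac{\gamma D(P^0\|P^{(1)})}{t_1-1}+\gamma\epsilon_2. \tag{9}
$$

Appendix C gives the proof. The bound in [4] has an additional term $\epsilon_1$ on the right side of (9).

**Remark 3.** The printed statement of [4, Theorem 4] differs in four places from what its proof uses. We have followed the proof, and Section 3.2 shows that each of the four printed variants makes the bound false.

- **(C1)** The family (2) is generated by $Q=\bar P^{(t)}$. One line of the printed algorithm has $Q=P^{(t)}$.
- **(C2)** The arguments in (7) are printed in the opposite order.
- **(C3)** The printed (A1+) covers only $Q\in\mathcal M_a$, although it is applied to $Q=\bar P^{(t)}$.
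- **(C4)** The printed bound has a global minimizer $P^*$ in place of $P^0$. For $P^0=P^*$, it follows from (9).

**Remark 4.** The closest argument for Theorem 3 is that of Yang and Toh [14], building on [15]. They also use a pair of iterates linked by a condition like (7). The constancy of (3) is their four-point identity with a vanishing inner product, and (13) below corresponds to [14, Lemma 2.4]. They assume a convex, relatively smooth objective, while Theorem 3 has local assumptions without convexity. The six-step proof in [4, Appendix D] compares both $P^{(t+1)}$ and $P^0$ with the exact projection, which introduces $\epsilon_1$. We compare the two directly.

## 3 Examples

This section is not needed for the proofs. Let $\mathcal X=\{0,1\}^2$, $f_1(u,v)=u$, and $a_1=1/2$. Let $B(r,p)$ be the product distribution under which $u$ and $v$ have means $r$ and $p$. We use three elements of $\mathcal M_a$:

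$$
P^0:=B(\tfrac12,\tfrac15),\qquad S:=B(\tfrac12,\tfrac12),\qquad T:=B(\tfrac12,\tfrac13).
$$

For a continuous real function $\chi$ on $\mathcal P(\mathcal X)$, set $\Psi[Q]:=\chi(Q)\log(Q/P^0)$. Then

$$
\mathcal G(P)=\chi(P)D(P\|P^0),\qquad D_\Psi(P^0\|Q)=\chi(Q)D(P^0\|Q),
$$

$$
\mathcal F_3[Q]\propto Q^{1-\chi(Q)/\gamma}(P^0)^{\chi(Q)/\gamma}.
$$

Also, $D_\Psi(P\|Q)=cD(P\|Q)$ whenever $\chi(P)=\chi(Q)=c$. In particular, a constant $\chi\in(0,\gamma]$ satisfies all the conditions of Section 2 with $\delta=\infty$ and $\beta=\chi$, and $P^0$ is then the global minimizer.

### 3.1 Exact iteration

Take $\chi\equiv\beta$, $\gamma=2\beta$, and $P^{(1)}=S$. Then $P^{(2)}=T$ for every $\beta$. Without the leading factor $\gamma$, the bound (5) for $t_0=1$ would read $\beta D(T\|P^0)\le\frac12D(P^0\|S)$. This fails for large $\beta$.

For Remark 2, take $\chi\equiv-1$. The inequality in (A1) holds for all pairs, but the algorithm started at $P^0$ stays at this strict maximizer of $\mathcal G$.

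### 3.2 Approximated iteration

Each example changes only the indicated item of Remark 3. Each violates the bound even with the additional term $\epsilon_1$.

**(C1)** Take $\gamma=1$, $\chi\equiv\mu\in(0,1)$, and $P^{(1)}=S$. Then $\mathcal F_3[S]\in\mathcal M_a$ and $D(S\|\mathcal F_3[S])=O(\mu^2)$. If the family is generated by $P^{(t)}$, tolerances of order $\mu^2$ allow $\theta=0$ and $P^{(t+1)}=S$ at every step. The error remains $\mu D(S\|P^0)$, which exceeds the bound when $\mu$ is small and $t_1$ is then taken large.

**(C2)** Take $\gamma=1$, $\chi\equiv1$, and $P^{(1)}=P^0$. Choose $\bar P^{(t)}=P^0$ and $P^{(t)}=S$ for $t\ge2$. Since $D(P^0\|S)=0.192\ldots$, the reversed condition allows $\epsilon_2=0.2$ and $\epsilon_1=0.01$. However, the error is $D(S\|P^0)=\log\frac54=0.223\ldots$. With the order in (7) and $\epsilon_2=\log\frac54$, the same run attains equality in (9).

**(C3)** Take $\gamma=2$, $\delta=\infty$, $r\ne\frac12$, and

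$$
\chi(Q):=\max\Big\{0,\ 1-\frac{|Q[f_1]-1/2|}{|r-1/2|}\Big\}.
$$

Then (A2+) holds, and (A1+) holds for $Q\in\mathcal M_a$. Start from $S$. Since $\mathcal F_3[S]=T$ and $\mathcal F_3$ fixes $B(r,\frac13)$, we can choose $\bar P^{(t)}=B(r,\frac13)$ and $P^{(t)}=T$ for all $t\ge2$. By (12) below, the tolerances $\epsilon_1=\epsilon_2=D(T\|B(r,\frac13))$ suffice. The bound tends to zero as $r\to\frac12$ and $t_1\to\infty$, while the error remains $D(T\|P^0)>0$.

**(C4)** Take $\gamma=1$. Choose $\chi$ to be $1$ near $P^0$, negative at $S$, and non-negative outside a compact subset of $\mathcal P(\mathcal X)$. Then $P^*$ exists and $\mathcal G(P^*)<0$. The conditions (A1+) and (A2+) hold for small $\delta$ and $\epsilon_2$, and the run that stays at $P^0$ is admissible. Its error relative to $P^*$ is a positive constant, while the bound tends to zero as $\epsilon_1,\epsilon_2\to0$ and $t_1\to\infty$.

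## 4 Conclusion

We have derived the main convergence theorem of [4] by evaluating one function under three distributions. Two of these evaluations suffice for exponential convergence and for approximated iterations. In the latter case, the error bound depends on $\epsilon_2$ but not on $\epsilon_1$. Hence the inner minimization can be stopped by the computable test (7) alone, without knowing the minimum in (6).

## Appendix A: Proof of Theorem 1

Put $g_t:=\mathcal G(P^{(t)})-\mathcal G(P^0)$ and $d_t:=D(P^0\|P^{(t)})$. Assume that (i) fails or that (A0) holds. In either case, $P^{(t)}\in U$ implies $g_{t+1}\ge0$ for $t\le t_0$. We show by induction that

$$
P^{(t)}\in U\quad\text{and}\quad(t-1)g_t+\gamma d_t\le\gamma d_1\qquad(1\le t\le t_0+1). \tag{10}
$$

This gives (ii), because $d_{t_0+1}\ge0$.

The case $t=1$ is the assumption. Suppose that (10) holds for some $t\le t_0$, and take $h$ with $Q=P^{(t)}$ and $Q_\theta=P^{(t+1)}$. Reading each expectation from (3), we have

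$$
\begin{aligned}
t\,\mathcal G(P^{(t+1)})
&\overset{(a)}{\le}t\,P^{(t+1)}[h]
\overset{(b)}{=}(t-1)P^{(t)}[h]+P^0[h]\\
&\overset{(c)}{\le}(t-1)\mathcal G(P^{(t)})+\mathcal G(P^0)+\gamma(d_t-d_{t+1}).
\end{aligned}
$$

Here $(a)$ is (A1), $(b)$ is Lemma 1, and $(c)$ uses $D(P^{(t)}\|P^{(t+1)})\ge0$ and (A2). Subtracting $t\,\mathcal G(P^0)$ gives

$$
tg_{t+1}+\gamma d_{t+1}\le(t-1)g_t+\gamma d_t\le\gamma d_1.
$$

Since $g_{t+1}\ge0$, this also gives $d_{t+1}\le d_1\le\delta$. Thus (10) holds for $t+1$. ∎

## Appendix B: Proof of Theorem 2

Again assume that (i) fails or that (A0) holds. Since (A3) implies (A2), Appendix A shows that the iterates lie in $U$ and that $g_{t+1}\ge0$ for $t\le t_0$. Put $q:=1-\beta/\gamma$. The relation $\mathcal G(P^{(t+1)})\le P^{(t+1)}[h]=P^0[h]$, together with (3) and (A3), gives

$$
g_{t+1}+\gamma d_{t+1}\le\gamma q\,d_t\qquad(1\le t\le t_0). \tag{11}
$$

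Both terms on the left are non-negative. If $q\ge0$, we obtain $d_{t+1}\le qd_t$, and hence $g_{t_0+1}\le\gamma qd_{t_0}\le\gamma q^{t_0}d_1$. If $q<0$, then (11) forces $d_t=g_{t+1}=0$ for all $t\le t_0$, so both sides of (5) vanish. ∎

## Appendix C: Proof of Theorem 3

**Step 1.** We show (8) and check that $P^{(t+1)}$ is admissible in (A1+). Let $Q=\bar P^{(t)}$, and write $\mathcal F_2[Q]=Q_{\theta_*}$ by Lemma 1. For every $P\in\mathcal M_a$ and every $\theta$, (2) gives $D(P\|Q_\theta)=D(P\|\mathcal F_3[Q])+\Phi[Q](\theta)$. Hence

$$
D(P\|Q_\theta)-D(P\|Q_{\theta_*})=\Phi[Q](\theta)-\Phi[Q](\theta_*)=D(Q_{\theta_*}\|Q_\theta)\ge0, \tag{12}
$$

where the second equality is the first one with $P=Q_{\theta_*}$. Therefore (6) implies (8), and (7) implies $D(P^{(t+1)}\|\mathcal F_2[Q])\le\epsilon_2$.

**Step 2.** We show (9). Put $d_t:=D(P^0\|\bar P^{(t)})$ and

$$
s:=\min_{2\le t\le t_1}\big\{\mathcal G(P^{(t)})-\gamma D(P^{(t)}\|\bar P^{(t)})\big\}-\mathcal G(P^0).
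$$

By (7), $\mathcal G(P_f)-\mathcal G(P^0)\le s+\gamma\epsilon_2$. It remains to show $(t_1-1)s\le\gamma d_1$, and we may assume $s>0$.

Let $t<t_1$ satisfy $d_t\le\delta$, and take $h$ with $Q=\bar P^{(t)}$ and $Q_\theta=\bar P^{(t+1)}$. By (3),

$$
\begin{aligned}
s+\mathcal G(P^0)&\le\mathcal G(P^{(t+1)})-\gamma D(P^{(t+1)}\|\bar P^{(t+1)})\\
&\overset{(a)}{\le}P^{(t+1)}[h]\overset{(b)}{=}P^0[h]\overset{(c)}{\le}\mathcal G(P^0)+\gamma(d_t-d_{t+1}).
\end{aligned} \tag{13}
$$

Here $(a)$ is (A1+) with Step 1, $(b)$ is Lemma 1, and $(c)$ is (A2+). Thus $d_{t+1}\le d_t-s/\gamma\le\delta$. Since $d_1\le\delta$, this applies successively to $t=1,\dots,t_1-1$ and gives $0\le\gamma d_{t_1}\le\gamma d_1-(t_1-1)s$. ∎
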